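# On the Worst-Case Harm of Decentralized Feedback in the Networked Bivirus SIS Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single population with two competing viruses, feedback that raises healing rates never increases the total infected fraction at steady state. We show that it can on a network, and determine by how much. Controlled equilibria are compared with an uncontrolled equilibrium that no absent virus can invade. On directed networks, all populations but one can pass from almost healthy to almost fully infected. If contacts are reciprocal and each virus has the same healing rate in all populations, there is an explicit measure of disease burden that feedback can multiply by at most $(38-6\sqrt2)/27\approx1.093$. This constant is sharp. Up to bounded factors, no other continuous additive measure admits a finite constant. Under the same hypotheses, with a given bound on the reproduction numbers, the worst controlled prevalence is of the order of the cube root of the uncontrolled prevalence. For reciprocal networks we also find the sharp constant for any number of viruses and any spread of healing rates.

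## I. Introduction

Feedback control of networked susceptible-infected-susceptible (SIS) models has been studied for one virus and for two [1]–[3]. In the scheme of [1], [2], each population increases its healing rate for a virus according to the local fraction infected by that virus. With one virus, this lowers the endemic level in every population [2]. With two, Gracy, Ye and Anderson [1] showed that it can let in a virus that was previously excluded. Their single population model is

$$
\begin{aligned}
\dot x^1&=[-\delta^1+(1-x^1-x^2)b^1-\alpha x^1]x^1,\\
\dot x^2&=[-\delta^2+(1-x^1-x^2)b^2]x^2,
\end{aligned}
$$

with $b^1/\delta^1>b^2/\delta^2>1$. As the gain $\alpha$ grows, virus 2 enters through a transcritical bifurcation. At the attractive equilibrium,

$$
x^1+x^2=\max\Big\{\frac{b^1-\delta^1}{b^1+\alpha},\ 1-\frac{\delta^2}{b^2}\Big\}.\tag{1}
$$

Past the bifurcation, extra gain leaves the number of infected people unchanged.

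We ask whether, on a network, the same feedback can leave *more* people infected than no control at all, and how many more. Let $N_i$ be the share of all individuals who belong to population $i$, and let $z_i$ be the fraction of that population infected by any virus. Define the *prevalence* and the *burden* by

$$
P(z)=\sum_iN_iz_i,\qquad \mathcal F(z)=\sum_iN_iF(z_i),\qquad F(u)=\int_0^u\Big(\frac{v}{1-v}\Big)^2dv .
$$

On directed networks feedback can do almost unlimited harm (Proposition 2). For reciprocal networks, in which each virus has the same healing rate in all populations, we prove the following.

- Feedback multiplies the equilibrium burden by at most $(38-6\sqrt2)/27$, whatever the network and the feedback laws. Three populations and one linear controller suffice to approach this constant (Theorem 1). The theorem also gives the sharp constant for $m$ viruses and unequal healing rates.
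- Up to bounded factors, $F$ is the only continuous local cost, vanishing exactly at zero, for which a finite constant exists (Theorem 2).
- If the reproduction numbers are at most $R$ and the uncontrolled prevalence is at most $p\le1-1/R$, the worst controlled prevalence is $\min\{1,\,p(R-1)^2/R\}^{1/3}$, up to absolute constants (Theorem 3).

The closest earlier results are [2] and [1, Theorem 2], which show that feedback lowers the equilibrium of a virus circulating alone. Replacement of a targeted strain by a competitor is well known in vaccination models [4], [5]. Delmas, Dronnier and Zitt [6] proved that vaccinating according to an endemic SIS profile gives herd immunity, and observed that cheaper profiles may exist. Our examples in Section III exploit that gap, with one virus acting as the vaccine. We know of no earlier network-independent bound on the resulting harm. The form of Theorem 1, and its reduction to a scalar inequality, are modeled on the bounds for selfish routing and Braess's paradox in [7].

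*Outline of paper:* Section II sets up the model. Section III constructs networks in which feedback replaces one virus by a more widespread one. Sections IV and V treat burden and prevalence on reciprocal networks, and Section VI concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\mathbf 0,\mathbf 1$ for the vectors of zeros and ones. For vectors, $a\ge b$ is entrywise, $a>b$ adds that $a\neq b$, and $a\gg b$ is strict in every entry. The matrices $X^k,Y,Z$ are $\operatorname{diag}(x^k),\operatorname{diag}(y),\operatorname{diag}(z)$. Spectral radius and spectral abscissa are $\rho(\cdot)$ and $s(\cdot)$.

We use the following Perron–Frobenius facts for an irreducible Metzler matrix $M$.

- $s(M)\le0$ if and only if $Mv\le\mathbf 0$ for some $v\gg\mathbf 0$. If $Mv=\mathbf 0$ for such a $v$, then $s(M)=0$.
- $s(M)$ is strictly increasing in each entry and is at least each diagonal entry.
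- If $M=A-D$ with $A$ nonnegative and $D$ positive diagonal, then $s(M)$ has the sign of $\rho(D^{-1}A)-1$.

## II. Model

Consider $m\ge2$ viruses in $n$ populations with positive shares $N=(N_1,\dots,N_n)^\top$, where $\sum_iN_i=1$. Let $x_i^k$ be the fraction of population $i$ infected by virus $k$, and let $z=\sum_kx^k$. The dynamics are

$$
\dot x^k=M^k(x)x^k,\qquad M^k(x)=(I-Z)B^k-D^k-H^k(x^k),\tag{2}
$$

on the positively invariant set $\mathcal D=\{x:\ x^k\ge\mathbf 0\ \forall k,\ z\le\mathbf 1\}$. Here $B^k=[b^k_{ij}]$, $D^k=\operatorname{diag}(\delta^k_i)$ and $H^k(x^k)=\operatorname{diag}(h_i^k(x_i^k))$. For $m=2$ this is the system of [1]. The *uncontrolled* system has every $H^k=0$. The reproduction numbers are $R^k=\rho((D^k)^{-1}B^k)$.

The first assumption holds throughout. The second is used only where stated.

**Assumption 1.** Every $\delta_i^k$ is positive, and every $B^k$ is nonnegative and irreducible. Every $h_i^k$ is smooth and nondecreasing on $[0,1]$, with $h_i^k(0)=0$.

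**Assumption 2 (reciprocity).** $N_ib^k_{ij}=N_jb^k_{ji}$ for all $i,j,k$.

For populations of equal size, reciprocity says that each layer is an undirected weighted graph. The layers need not be related to each other.

At any equilibrium $z\ll\mathbf 1$, because $z_i=1$ gives $\dot z_i<0$. By irreducibility, each $x^k$ is either $\mathbf 0$ or strictly positive, and in the latter case $s(M^k(x))=0$.

Following [8], call an equilibrium *saturated* if $s(M^k(x))\le0$ for all $k$. This means that no absent virus can invade. The next lemma, whose existence argument also comes from [8], shows that these are the equilibria to compare.

**Lemma 1.** System (2) has a saturated equilibrium. Every stable equilibrium is saturated. So is the limit of every convergent trajectory with $x^k(0)\ne\mathbf 0$ for all $k$.

*Proof:* Add $\varepsilon(\mathbf 1-z)$, with $\varepsilon>0$, to each of the $m$ equations. The new vector field points into the compact convex set $\mathcal D$, so it has a zero by Brouwer's theorem. At this zero $z\ll\mathbf 1$, $x^k\gg\mathbf 0$ and $M^kx^k\le\mathbf 0$, so $s(M^k)\le0$. Any limit point as $\varepsilon\to0$ is a saturated equilibrium of (2).

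Suppose that $\lambda=s(M^k(x^*))>0$ at an equilibrium $x^*$. Then virus $k$ is absent from $x^*$. Let $v\gg\mathbf 0$ be a left Perron vector of $M^k(x^*)$. Near $x^*$ we have $\frac{d}{dt}v^\top x^k\ge\frac\lambda2v^\top x^k$. Hence every trajectory with $x^k(0)\neq\mathbf 0$ leaves a fixed neighborhood of $x^*$ whenever it enters it. This proves the other two claims. ∎

For $m=2$ the system is strongly monotone, and if it has finitely many equilibria then almost every trajectory converges [1].

From now on, $\bar x$ denotes a saturated equilibrium of the uncontrolled system and $\tilde x$ an equilibrium of the controlled system. Their totals are $\bar z$ and $\tilde z$. Our upper bounds hold for every such pair. In our examples, the lower bounds hold for *every* pair in which $\tilde x$ is also saturated, so they do not depend on which equilibria are selected.

## III. The Case of Complete Replacement

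In this section a large gain removes almost all of virus 1, and virus 2 takes its place.

### A. An illustrative example

Take two populations of equal size, $D^1=D^2=I$, and

$$
B^1=\begin{bmatrix}10&0.1\\0.1&0\end{bmatrix},\qquad B^2=\begin{bmatrix}0&3\\3&0\end{bmatrix}.
$$

Without control, saturation forces $\bar z_1\ge0.9$. Then $\rho((I-\bar Z)B^2)\le3\sqrt{0.1}<1$, so virus 2 is absent. The equilibrium equations give $\bar z_2<1/11$ and $\bar z_1<0.901$. Fewer than half of all individuals are infected.

Now apply $H^1=\alpha X^1$ and $H^2=0$, the controller used in the simulations of [1]. By the argument of Lemma 2(ii) below, $\tilde z\to(2/3,2/3)$ as $\alpha\to\infty$. Virus 1 had been protecting population 2 by occupying the population through which virus 2 must pass.

### B. Formal Analysis

We first record what remains of (1) on an arbitrary network.

**Proposition 1.**

(i) The inequality $\tilde z>\bar z$ is impossible.

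(ii) Consider two controllers with $H^2=0$, and for each an equilibrium at which virus 2 is present. The two totals are equal, or each exceeds the other in some population.

*Proof:* If $\tilde z>\bar z$, some virus $k$ is present at $\tilde x$. Then

$$
0=s(M^k(\tilde x))\le s((I-\tilde Z)B^k-D^k)<s((I-\bar Z)B^k-D^k)\le0,
$$

a contradiction. In (ii), both totals satisfy $s((I-Z)B^2-D^2)=0$, and the left side is strictly decreasing in $z$. ∎

Thus, once the uncontrolled virus has entered, a change of gain that helps one population harms another. The next lemma reduces the construction of harmful examples to a problem about one matrix. Recall from [9] that if $B$ is nonnegative and irreducible with $\rho(B)>1$, then $(I-Y)By=y$ has exactly one nonzero solution in $[0,1]^n$. We call it the *endemic state* of $B$.

**Lemma 2.** Let $B$ be such a matrix, with endemic state $y$. Suppose that $a\in[0,1)^n$ satisfies

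$$
\rho\big((I-\operatorname{diag}(a))B\big)<1.\tag{3}
$$

For $\varepsilon>0$, consider the bivirus system with

$$
D^1=D^2=I,\qquad B^1=(I-\operatorname{diag}(a))^{-1}+\varepsilon\mathbf 1N^\top,\qquad B^2=B .
$$

It is reciprocal whenever $B$ is, and the following hold.

(i) The uncontrolled system has exactly one saturated equilibrium. As $\varepsilon\to0$, we have $\bar z\to a$ and $\max_kR^k\to\max_i(1-a_i)^{-1}$.

(ii) Fix $\varepsilon$, and let $H^1=\alpha X^1$, $H^2=0$. As $\alpha\to\infty$, all saturated equilibria tend to $(\mathbf 0,y)$.

*Proof:* (Part (i)) The diagonal entries of $M^1(\bar x)$ are nonpositive, so $\bar z\ge a$. By (3), $s(M^2(\bar x))<0$, and hence $\bar x^2=\mathbf 0$. The origin is not saturated, so $\bar x^1$ is the endemic state of $B^1$.

Any limit point $u$ of $\bar x^1$ as $\varepsilon\to0$ satisfies $u\ge a$ and $u_i(a_i-u_i)=0$ for all $i$. Thus $u=a$. Finally, $R^1\to\max_i(1-a_i)^{-1}$, and this limit exceeds $\rho(B)$ by (3).

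(Part (ii)) At equilibrium $\alpha(\tilde x_i^1)^2\le(B^1\mathbf 1)_i$, so $\tilde x^1\to\mathbf 0$. Any limit point $u$ of $\tilde x^2$ therefore solves $(I-\operatorname{diag}(u))Bu=u$. Saturation gives $\rho((I-\operatorname{diag}(u))B)\le1$, which excludes $u=\mathbf 0$. Hence $u=y$. ∎

Without reciprocity, the protection given by Proposition 1(i) can be confined to one population.

**Proposition 2.** Let $n\ge2$ and $0<\eta<1$. There are a bivirus network with $D^k=I$ and $1<R^k<1+\eta$, and a controller $H^1=\alpha X^1$, $H^2=0$, whose saturated equilibria satisfy

$$
\bar z_i<\eta\ \text{ for all }i,\qquad \tilde z_i>1-\eta\ \text{ for all }i\ge2 .
$$

*Proof:* Take $a=(a_1,0,\dots,0)$ with $0<a_1<\eta/(1+\eta)$, and choose $1<r<(1-a_1)^{-1}$. Let $b_{11}=r$, and let $b_{i1}=\beta$ and $b_{1i}=\gamma>0$ for $i\ge2$. All other entries of $B$ are zero.

The endemic state satisfies $y_1\ge1-1/r$ and $y_i/(1-y_i)=\beta y_1$ for $i\ge2$. Fix $\beta$ so large that these $y_i$ exceed $1-\eta$ for every $\gamma$. As $\gamma\to0$, the left side of (3) tends to $r(1-a_1)<1$. Apply Lemma 2 with $\gamma$ small. ∎

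Under reciprocity the sizes of the populations matter. The next lemma gives a condition under which infection in one population can shield another. Put $\Psi(u)=u^3/(1-u)$. Since $\Psi'(u)=(3-2u)F'(u)$,

$$
\Psi/3\le F\le\Psi\quad\text{on }[0,1).\tag{4}
$$

**Lemma 3.** Let $n=2$, $0<a_1<1$ and $0\le a_2<u<1$. Suppose that

$$
16N_2\frac{u^2(u-a_2)}{(1-u)^2}\le N_1\Psi(a_1).\tag{5}
$$

Then there is a nonnegative, irreducible, reciprocal $B$ that satisfies (3) and has endemic state $y=\big(a_1/(2-a_1),\,u\big)$.

*Proof:* Write $w(v)=1/(1-v)$, and set

$$
\pi_i=N_iy_i^2w(y_i),\qquad A=N_1y_1^2\big(w(a_1)-w(y_1)\big),\qquad Q=N_2u^2\big(w(u)-w(a_2)\big).
$$

We have $y_1>a_1/2$ and $w(a_1)-w(y_1)=a_1w(a_1)/2=w(y_1)-1$. Therefore $N_1\Psi(a_1)/8<A<\pi_1$. With $\gamma=w(a_2)/w(u)\in(0,1)$, condition (5) gives

$$
Q=(1-\gamma)\pi_2,\qquad \frac Q\gamma=N_2\frac{u^2(u-a_2)}{(1-u)^2}<\frac A2 .
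$$

Let $J=\min\{A,\pi_2\}$, and define $B$ by

$$
Y\operatorname{diag}(N)BY=\begin{bmatrix}\pi_1-J&J\\J&\pi_2-J\end{bmatrix}.
$$

This matrix is nonnegative, irreducible and reciprocal. Taking row sums gives $(By)_i=w(y_i)y_i$, so $\rho(B)>1$ and $y$ is its endemic state. Moreover,

$$
Y\operatorname{diag}(N)\big(\operatorname{diag}(w(a_i))-B\big)Y=\begin{bmatrix}J+A&-J\\-J&J-Q\end{bmatrix}.
$$

The determinant is $JA(1-Q/A-Q/J)$. It is positive because $Q/A<\gamma/2$ and $Q/J=\max\{Q/A,1-\gamma\}$. So the last matrix is positive definite. Hence $s(B-\operatorname{diag}(w(a_i)))<0$, which is (3). ∎

## IV. Burden Analysis for Reciprocal Networks – The Sharp Constant

We return to $m$ viruses, arbitrary controllers and arbitrary controlled equilibria. For $q\ge1$, define

$$
K(q)=\frac{4(q^2+q+1)^3}{27q^2(q+1)^2}.
$$

In particular, $K(1)=1$ and $K(\sqrt2)=(38-6\sqrt2)/27$.

**Theorem 1.** Let $m\ge2$, $\chi\ge1$ and $q=\sqrt{m\chi}$. Consider systems (2) that satisfy Assumptions 1 and 2 and

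$$
\delta_i^k\le\chi\,\delta_j^k\quad\text{for all }i,j,k.\tag{6}
$$

(i) Every saturated uncontrolled equilibrium and every controlled equilibrium satisfy

$$
\mathcal F(\tilde z)\le K(q)\,\mathcal F(\bar z).
$$

If only $m'\ge1$ viruses are present at $\tilde x$, then $q$ may be replaced by $\sqrt{m'\chi}$.

(ii) For every $K'<K(q)$ there is such a system, with $m+1$ populations and linear feedback, in which $\mathcal F(\tilde z)>K'\mathcal F(\bar z)$ for all saturated $\bar x$ and $\tilde x$. When $m=2$ and $\chi=1$, it suffices to control one virus in one population.

The proof of (i) uses one network inequality and one scalar inequality. For $\sigma,\tau\ge0$, put

$$
\phi(\sigma,\tau)=\min_{t\ge\sigma}e^t(t-\tau)=\begin{cases}e^\sigma(\sigma-\tau),&\sigma\ge\tau-1,\\-e^{\tau-1},&\sigma\le\tau-1.\end{cases}
$$

Write $\sigma_i=-\ln(1-\tilde z_i)$ and $\tau_i=-\ln(1-\bar z_i)$. The network inequality rests on a special case of the Friedland–Karlin inequality [10], which we prove along the way.

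**Lemma 4.** Under Assumption 2, for every $k$,

$$
\sum_iN_i\delta_i^k(\tilde x_i^k)^2\phi(\sigma_i,\tau_i)\le0 .
$$

*Proof:* Drop the superscript $k$, write $x=\tilde x^k$, and let $i,j$ range over the support of $x$. Since the feedback is nonnegative,

$$
(1-\tilde z_i)(Bx)_i\ge\delta_ix_i.\tag{7}
$$

Thus $(Bx)_i=\delta_ie^{t_i}x_i$ for some $t_i\ge\sigma_i$. Since $\bar x$ is saturated, there is $v\gg\mathbf 0$ with $(Bv)_i\le\delta_ie^{\tau_i}v_i$. Set

$$
c_{ij}=N_ib_{ij}x_ix_j,\qquad \pi_i=\sum_jc_{ij}=N_i\delta_ie^{t_i}x_i^2,\qquad u_i=v_i/x_i .
$$

Then $\sum_j(c_{ij}/\pi_i)u_j\le e^{\tau_i-t_i}u_i$. Concavity of the logarithm gives

$$
\sum_jc_{ij}\ln u_j\le\pi_i(\tau_i-t_i)+\pi_i\ln u_i .
$$

Sum over $i$. Because $c_{ij}=c_{ji}$, the logarithms cancel, leaving $\sum_iN_i\delta_ix_i^2e^{t_i}(t_i-\tau_i)\le0$. The claim follows from the definition of $\phi$. ∎

For the scalar inequality, let $f(t)=F(1-e^{-t})=2(\sinh t-t)$. Its derivative is $f'(t)=e^t(1-e^{-t})^2$.

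**Lemma 5.** For $\mu>1/3$, let $\kappa(\mu)=4\mu^3/(3\mu-1)^2$. For all $\sigma,\tau\ge0$,

$$
f(\sigma)\le\kappa(\mu)f(\tau)+\mu(1-e^{-\sigma})^2\phi(\sigma,\tau).\tag{8}
$$

*Proof:* The case $\sigma=0$ is trivial. On $0\le\sigma\le\tau-1$, the left side increases with $\sigma$ and the right side decreases. We may therefore assume $\sigma>0$ and $\sigma\ge\tau-1$. The last term of (8) is then $\mu f'(\sigma)(\sigma-\tau)$.

The function $g=f^{1/3}$ is convex on $[0,\infty)$. Indeed, for $t>0$ the sign of $g''$ is that of

$$
\begin{aligned}
\tfrac14\big(3ff''-2f'^2\big)&=\tfrac12\cosh2t+4\cosh t-3t\sinh t-\tfrac92\\
&=\sum_{j\ge3}\big(2^{2j-1}+4-6j\big)\frac{t^{2j}}{(2j)!}>0 .
\end{aligned}
$$

Hence $f'(\sigma)(\sigma-\tau)\ge3g(\sigma)^2\big(g(\sigma)-g(\tau)\big)$. It remains to show that

$$
3\mu\,g(\sigma)^2g(\tau)\le(3\mu-1)g(\sigma)^3+\kappa(\mu)g(\tau)^3 .
$$

This is the arithmetic–geometric mean inequality for $\kappa(\mu)g(\tau)^3$ and two copies of $\frac{3\mu-1}2g(\sigma)^3$. ∎

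*Proof of Theorem 1:* Put $L=q^2+q+1$.

(Part (i)) Define

$$
\omega_i=\sum_k\frac{\delta_i^k}{\min_j\delta_j^k}\Big(\frac{\tilde x_i^k}{\tilde z_i}\Big)^2,
$$

with $\omega_i=1$ if $\tilde z_i=0$. By (6) and the Cauchy–Schwarz inequality, $1/m\le\omega_i\le\chi$. Dividing the inequality of Lemma 4 by $\min_j\delta_j^k$ and summing over $k$ gives

$$
\sum_iN_i\omega_i\tilde z_i^2\phi(\sigma_i,\tau_i)\le0.\tag{9}
$$

Let $\mu_i=L\omega_i/(3\chi)$. These numbers lie in $[L/(3q^2),\,L/3]\subset(1/3,\infty)$. The function $\kappa$ decreases on $(1/3,1]$, increases on $[1,\infty)$, and equals $K(q)$ at both ends of this interval. So $\kappa(\mu_i)\le K(q)$, and Lemma 5 yields

$$
F(\tilde z_i)\le K(q)F(\bar z_i)+\frac L{3\chi}\,\omega_i\tilde z_i^2\phi(\sigma_i,\tau_i).
$$

Multiply by $N_i$, sum, and use (9). If only $m'$ viruses are present, then $\omega_i\ge1/m'$, and the same argument applies with $m'$ in place of $m$.

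(Part (ii)) We build a network in which, under control, one population is shared equally by all viruses and each other population carries one virus. These are the two extremes of $\omega_i$.

*Step 1: the network.* Label the populations $0,1,\dots,m$, and set

$$
\nu=\frac{m(2q+1)}{\chi(q+2)},\qquad\theta=\frac{3q(q+1)}{2L}.
$$

Since $\theta-1=(q+2)(q-1)/(2L)$ and $1-\theta/q=(2q+1)(q-1)/(2L)$, we have

$$
\theta>1,\qquad m\theta/q+\nu\chi\theta=m+\nu\chi.\tag{10}
$$

Take $N=(1,\nu,\dots,\nu)^\top$. We leave $N$ unnormalized, which affects neither reciprocity nor ratios of burdens. Let $D^k=D=\operatorname{diag}(\delta_i)=\operatorname{diag}(1,\chi,\dots,\chi)$.

Let $\Pi^k$ be the matrix that replaces entries $0$ and $k$ of a vector by their $N$-weighted mean and fixes the other entries. Define

$$
B^k=D-I+\Pi^k+\varepsilon\operatorname{diag}(r^k)+\varepsilon^2\mathbf 1N^\top,\qquad h_i^k(u)=\alpha_i^ku,
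$$

where

$$
(r_i^k,\alpha_i^k)=\begin{cases}\big(\frac{m+\nu\chi}{1+\nu},\,0\big),&i\in\{0,k\},\\[2pt](\chi\theta,\ \alpha),&\text{otherwise.}\end{cases}
$$

Assumptions 1 and 2 and condition (6) hold. The uncontrolled system is the case $\alpha=0$.

*Step 2: the limit $\varepsilon\to0$, with $\alpha\ge0$ fixed.* Let $x$ be a saturated equilibrium. If $x^k\ne\mathbf 0$ and its largest entry is $x_i^k$, then

$$
\delta_i\le(1-x_i^k)(B^k\mathbf 1)_i=(1-x_i^k)(\delta_i+O(\varepsilon)).
$$

So $x=O(\varepsilon)$. Consider any sequence $\varepsilon\to0$ along which $x/\varepsilon\to\xi$, and put

$$
\zeta=\sum_k\xi^k,\qquad d_i^k=\delta_i\zeta_i+\alpha_i^k\xi_i^k-r_i^k .
$$

The matrix $S^k=\operatorname{diag}(N)(I-Z)^{-1}M^k(x)$ is symmetric and Metzler, and $S^kx^k=\mathbf 0$. Saturation gives $S^kv\le\mathbf 0$ for some $v\gg\mathbf 0$, so $S^k$ is negative semidefinite. Along the sequence,

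$$
S^k=\operatorname{diag}(N)\big(\Pi^k-I-\varepsilon\operatorname{diag}(d^k)+o(\varepsilon)\big).
$$

Three conclusions follow.

- From $S^kx^k=\mathbf 0$ we get $\Pi^k\xi^k=\xi^k$, that is, $\xi_0^k=\xi_k^k$.
- From $\mathbf 1^\top S^kx^k=0$ and $N^\top\Pi^k=N^\top$ we get $\sum_iN_id_i^k\xi_i^k=0$.
- If $u\ge\mathbf 0$ and $u_0=u_k$, evaluating the quadratic form of $S^k$ at $(\sqrt{u_i})_i$ gives $\sum_iN_id_i^ku_i\ge0$.

Now $N_id_i^k=\partial V/\partial\xi_i^k$ for the convex function

$$
V(\xi)=\frac12\sum_iN_i\delta_i\zeta_i^2+\sum_{i,k}N_i\Big(\frac12\alpha_i^k(\xi_i^k)^2-r_i^k\xi_i^k\Big),
$$

which is of the type in MacArthur's minimum principle [11]. The three conclusions say that $\xi$ minimizes $V$ on the cone $\{\xi\ge0:\ \xi_0^k=\xi_k^k\ \forall k\}$. The first term of $V$ is strictly convex in $\zeta$, so all minimizers have the same total, say $\zeta(\alpha)$. Therefore $z/\varepsilon\to\zeta(\alpha)$, uniformly over saturated equilibria.

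*Step 3: the minimizers.* Set $\xi_0^k=\xi_k^k=c$ for all $k$, and set all other entries equal to $\ell$. Then $\zeta_0=mc$ and $\zeta_j=c+(m-1)\ell$ for $j\ge1$. This point is a minimizer provided $c,\ell\ge0$ and

$$
\zeta_0+\nu\chi\zeta_j=m+\nu\chi,\qquad\chi\zeta_j+\alpha\ell=\chi\theta.\tag{11}
$$

For $\alpha=0$, (10) shows that $c=\theta/q$ and $(m-1)\ell=\theta-\theta/q$ solve (11). As $\alpha\to\infty$, regard (11) as a linear system in $(c,\alpha\ell)$. It tends to a nonsingular system with the positive solution $(1,\chi(\theta-1))$. Hence

$$
\zeta(0)=\theta\,(m/q,1,\dots,1),\qquad\lim_{\alpha\to\infty}\zeta(\alpha)=(m,1,\dots,1).
$$

Let $\varepsilon\to0$ and then $\alpha\to\infty$. Using $F(u)\sim u^3/3$ and $m\nu=m^3(2q+1)/(q^2(q+2))$, we obtain

$$
\frac{\mathcal F(\tilde z)}{\mathcal F(\bar z)}\longrightarrow\frac{m^3+m\nu}{\theta^3(m^3/q^3+m\nu)}=\frac{q(q+1)}{2\theta^3}=K(q).
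$$

*Step 4: a single controller.* For $m=2$ and $\chi=1$, change $(r_1^2,\alpha_1^2)$ to $(0,0)$. The only feedback left acts on virus 1 in population 2. Step 2 is unaffected, and now $d_1^2=\zeta_1\ge0$. So a nonnegative point $\xi^1=(c_1,c_1,\ell)$, $\xi^2=(c_2,0,c_2)$ is a minimizer if

$$
\zeta_0+\nu\zeta_1=\zeta_0+\nu\zeta_2=2+\nu,\qquad\zeta_2+\alpha\ell=\theta .
$$

For $\alpha=0$, a solution is $(c_1,c_2,\ell)=\theta(1,\sqrt2-1,2-\sqrt2)$. As $\alpha\to\infty$, the argument of Step 3 gives $(c_1,c_2,\alpha\ell)\to(1,1,\theta-1)$. Both limiting totals are the same as before. ∎

For $\chi=1$, Theorem 1 shows that feedback cannot increase the burden if only one virus survives, even if the survivor has changed. Any increase requires coexistence under control, the phenomenon found in [1].

The proof of (i) uses the controlled equilibrium only through (7). The bound therefore also covers the equilibria of any intervention that raises healing rates or lowers infection rates, whether or not it is decentralized or preserves reciprocity.

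We next show that the choice of $F$ is essentially forced.

**Theorem 2.** Let $G$ be continuous on $[0,1)$, with $G(0)=0$ and $G>0$ elsewhere. The following are equivalent.

(i) There is a constant $C$ such that $\sum_iN_iG(\tilde z_i)\le C\sum_iN_iG(\bar z_i)$ for all bivirus systems with $D^1=D^2=I$ satisfying Assumptions 1 and 2, and all saturated $\bar x,\tilde x$.

(ii) On $(0,1)$, the ratio $G/F$ is bounded above and below by positive constants.

*Proof:* Theorem 1 shows that (ii) implies (i). Assume (i), with $C\ge1$. By (4), it suffices to compare $G$ with $\Psi$.

Given $a_1,a_2,u$ as in Lemma 3, choose $N_1/N_2$ to give equality in (5). Apply Lemma 2, letting $\alpha\to\infty$ and then $\varepsilon\to0$. This gives $N_2G(u)\le C(N_1G(a_1)+N_2G(a_2))$, that is,

$$
G(u)\le CG(a_2)+16C\,\frac{u^2(u-a_2)}{(1-u)^2}\,\frac{G(a_1)}{\Psi(a_1)}.\tag{12}
$$

Taking $a_2=0$ and $u=1/2$ gives the lower bound $G(a_1)/\Psi(a_1)\ge G(1/2)/(8C)$ for every $a_1$.

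For the upper bound, fix $a_1=1/2$. Put $C_1=64\,C\,G(1/2)$, $u_0=1-1/(2C)$ and $W(u)=(1-u)G(u)$.

If $u\le u_0$, then (12) with $a_2=0$ gives $G(u)\le2CC_1\Psi(u)$. In particular $W(u)\le2CC_1$.

If $u>u_0$, take $a_2=1-2C(1-u)\in(0,u)$. Since $u-a_2\le2C(1-u)$, inequality (12) gives

$$
W(u)\le\tfrac12W(a_2)+2CC_1 .
$$

Finitely many repetitions of this step reach $[0,u_0]$, so $W(u)\le4CC_1$. As $u>u_0\ge1/2$, we conclude that $G(u)/\Psi(u)=W(u)/u^3\le32CC_1$. ∎

## V. Prevalence Analysis for Reciprocal Networks – A Cube-Root Law

Theorem 2 rules out a universal bound on $P(\tilde z)/P(\bar z)$. Nevertheless, the burden inequality determines the order of the worst controlled prevalence. In this section we adopt the following assumption and write $K=K(\sqrt2)$.

**Assumption 3.** $m=2$, and $D^k=\delta^kI$ for $k=1,2$.

**Theorem 3.** Let $R>1$, $p>0$ and $\Lambda=p(R-1)^2/R$. Consider systems that satisfy Assumptions 1–3, with $R^1,R^2\le R$ and $P(\bar z)\le p$.

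(i) Every controlled equilibrium satisfies $P(\tilde z)\le2.4\,\min\{1,\Lambda\}^{1/3}$.

(ii) If $p\le1-1/R$, there is such a system, with two populations and $H^1=\alpha X^1$, $H^2=0$, in which every saturated controlled equilibrium satisfies $P(\tilde z)\ge0.25\,\min\{1,\Lambda\}^{1/3}$.

*Proof:* (Part (i)) The matrix $B^k/\delta^k$ is self-adjoint for the inner product with weights $N_i$, and its largest eigenvalue is $R^k$. The uncontrolled equilibrium equations therefore give

$$
\sum_iN_i\frac{(\bar x_i^k)^2}{1-\bar z_i}=\frac1{\delta^k}\sum_iN_i\bar x_i^k(B^k\bar x^k)_i\le R\sum_iN_i(\bar x_i^k)^2 .
$$

Subtract $\sum_iN_i(\bar x_i^k)^2$, sum over $k$, and use $\bar z_i^2/2\le\sum_k(\bar x_i^k)^2\le\bar z_i^2$. With $T=\sum_iN_i\Psi(\bar z_i)$ and $U=\sum_iN_i\bar z_i^2$, the result is $T\le2(R-1)U$.

By the Cauchy–Schwarz inequality,

$$
U^2\le T\sum_iN_i\bar z_i(1-\bar z_i)\le T(p-U).
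$$

Hence $U\le2(R-1)p/(2R-1)$, and so $T\le4\Lambda$. Jensen's inequality, (4) and Theorem 1 now yield

$$
P(\tilde z)^3\le\sum_iN_i\tilde z_i^3\le3\mathcal F(\tilde z)\le3KT\le12K\Lambda<2.4^3\Lambda .
$$

Together with $P(\tilde z)\le1$, this proves (i).

(Part (ii)) Choose $R'\in(1,R)$ close to $R$, and then $0<p'<\min\{p,1-1/R'\}$ close to $p$. Put

$$
a=(1-1/R',\,0),\qquad N_1=p'/a_1,\qquad N_2=1-N_1 .
$$

Then $P(a)=p'$, and $\Lambda'=N_1\Psi(a_1)=p'(R'-1)^2/R'$ is close to $\Lambda$.

Let $u=0.3\min\{1,\Lambda'\}^{1/3}$. Condition (5) holds because $16(0.3)^3/(0.7)^2<1$. Let $B$ and $y$ be given by Lemma 3, so that $y_2=u$. We also have $y_1\ge u$. Indeed, if $a_1\ge1/2$ then $y_1\ge1/3$, and otherwise $\Lambda'\le2a_1^3$ and $u<a_1/2<y_1$.

Thus $P(y)\ge u>0.25\min\{1,\Lambda\}^{1/3}$ when $R'$ and $p'$ are close enough to $R$ and $p$. Apply Lemma 2, first taking $\varepsilon$ small and then $\alpha$ large. ∎

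The harm is much smaller when the uncontrolled infection is evenly spread. It is also limited by the number of populations when these have equal size.

**Corollary 1.** Under Assumptions 1–3, the following hold.

(i) If all entries of $\bar z$ are equal, then $P(\tilde z)\le K^{1/3}P(\bar z)\le1.031\,P(\bar z)$.

(ii) If there are $n\ge2$ populations of equal size, then $P(\tilde z)\le nP(\bar z)$. The factor $n$ cannot be lowered.

*Proof:* Since $F$ is convex, Theorem 1 gives $F(P(\tilde z))\le K\mathcal F(\bar z)$. In case (i) the right side is $KF(P(\bar z))$, and the claim follows because $F(u)/u^3$ is increasing.

In case (ii) we may assume $nP(\bar z)<1$. A convex function vanishing at zero is superadditive, and $K<2\le n$. So

$$
F(P(\tilde z))\le\frac Kn\sum_iF(\bar z_i)\le F(nP(\bar z)),
$$

which gives the bound.

For sharpness, let $B$ be $\beta>1$ times the adjacency matrix of a star centered at population 1. The equilibrium equation at the smallest entry of its endemic state shows that $y\ge(1-1/\beta)\mathbf 1$. Condition (3) holds for $a=(a_1,0,\dots,0)$ once $\beta^2(n-1)(1-a_1)<1$, and $P(a)<1/n$. Apply Lemma 2 and let $\beta\to\infty$. ∎

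## VI. Conclusion

Decentralized feedback never increases total equilibrium infection for one virus, or for one population. With two viruses on a network it can. Reciprocity limits the increase in burden to a sharp factor that depends only on the number of viruses and the spread of the healing rates. For two viruses with uniform healing rates, this factor is about $1.093$, while a small prevalence can still grow to the order of its cube root.

All of these results concern equilibria. It remains open whether a similar bound holds for time averages under time-varying control, and what the best constant in Theorem 3 is.
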